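# A second-moment proof that predictive principal component analysis identifies hidden states and parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Isomura and Toyoizumi showed that predictive principal component analysis (PredPCA) asymptotically identifies the hidden states, parameters, and dimensionalities of canonical nonlinear systems. Their argument imports a separate asymptotic linearization theorem. We give a short, self-contained proof of the identification theorem, including the linearization step. Averaging over the random weights before the hidden states reduces that step to one second-moment calculation. No central limit approximation, spectral analysis of Hadamard powers, or eigenvector expansion is needed. We make explicit the norms and conditioning constants that the original leaves implicit, and show that a conditioning assumption is indispensable. The original error orders are then matched or improved, with one qualification: our absolute bound for two covariance estimators has an extra term, which matters only when there are far more bases than the squared number of states.

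Recovering a dynamical system from noisy observations is difficult when both its states and its parameters are unknown. PredPCA [1] does so by linear regression followed by two eigenvalue decompositions. Its main guarantee, derived in Methods B–F of [1] and collected in Table 2 there, says that this works even for nonlinear systems, provided that the states are numerous and the bases far more numerous still.

Earlier work on this guarantee falls into three groups. (1) The optimization is a reduced-rank regression [3], and its learning rule is Oja's flow, which converges globally [4]. Removing noise with lagged observations is the method of instrumental variables [5,6]. Finite-sample state recovery is known for linear systems [7]. (2) The nonlinear step is the asymptotic linearization theorem [2], the closest predecessor of our proof. Its derivation approximates pairs of preactivations by Gaussian variables, expands their covariances in a series, analyzes the spectra of Hadamard powers of a random Gram matrix, and applies first-order perturbation theory. It treats independent, symmetric sources and mentions dependent ones in a remark. We know of no other derivation. (3) In random feature theory, kernels are expanded in Hermite polynomials by averaging over Gaussian weights [8], and approximated by a linear part plus a multiple of the identity [9–11]. A related approximation is known for feature covariances with Gaussian inputs [12].

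We borrow the expansion of the third group. For any two fixed states, the preactivations are exactly Gaussian as functions of the weights, so the state distribution never needs to be approximated. A single Frobenius norm bound then gives both the spectral gap and the error rate. The rest is matrix algebra, and no result of [1] or [2] is used.

## RESULTS

### System and estimators

Write $n=N_x$ and $m=N_\psi$, with $n\le m\le N_s$. The canonical system is a stationary, zero-mean process

$$s_t=A\psi_t+\omega_t,\qquad x_{t+1}=B\psi_t+z_t,\qquad \psi_t=\psi(x_t),\tag{1}$$

where $A$ has full column rank and $\Sigma_x=I$. We need only that $\omega_t$ is white and uncorrelated with all states and bases, and that $z_t$ is uncorrelated with $\psi_{t'}$ for $t'\le t$. Replacing $\psi$ by $\Omega_\psi\psi$ for a suitable invertible $\Omega_\psi$, we take $A^\top A=I$. These are the coordinates in which [1] applies linearization.

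Let $\langle\cdot\rangle$ be the true expectation and $\langle\cdot\rangle_q$ the average over $T$ samples. The vector $\phi_t\in\mathbb R^{N_\phi}$ stacks $s_t,\dots,s_{t-K_p+1}$, and $\Pi_ty=\langle y\phi_t^\top\rangle\Sigma_\phi^{-1}\phi_t$ is the best linear prediction of $y$. Put

$$\Gamma_k=\langle\psi_{t+k}\psi_t^\top\rangle,\qquad \Psi=\Gamma_1\Sigma_\psi^{-1},\qquad \Sigma_1=\mathrm{Cov}[\Pi_t\psi_{t+1}].$$

We assume that $\Sigma_\phi,\Gamma_1,\Gamma_2$ are invertible, since the estimators invert them. As in [1], empirical lagged second moments of $s_t$ have errors $O_p(T^{-1/2})$.

Let $\hat s_{t+k|t}$ be the least-squares prediction of $s_{t+k}$ from $\phi_t$, and let $\hat\Sigma^{\rm Pred}=K_f^{-1}\sum_{k=1}^{K_f}\langle\hat s_{t+k|t}\hat s_{t+k|t}^\top\rangle_q$. Its $m$ leading eigenvectors form $\hat A$. With $\hat\Gamma_k=\hat A^\top\langle s_{t+k}s_t^\top\rangle_q\hat A$ and $\operatorname{sym}X=(X+X^\top)/2$, the other estimators of [1] are

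$$\begin{aligned}
\hat\psi_{t+k|t}&=\hat A^\top\hat s_{t+k|t}, & \hat x_{t+k|t}&=\hat\Lambda^{-1/2}\hat P^\top\hat\psi_{t+k|t},\\
\hat\Psi&=\hat\Gamma_2\hat\Gamma_1^{-1}, & \hat B&=\langle\hat x_{t+2|t}\hat\psi_{t+1|t}^\top\rangle_q\langle\hat\psi_{t+1|t}\hat\psi_{t+1|t}^\top\rangle_q^{-1},\\
\hat\Sigma_\psi&=\operatorname{sym}(\hat\Psi^{-1}\hat\Gamma_1), & \hat\Sigma_\omega&=\langle s_ts_t^\top\rangle_q-\hat A\hat\Sigma_\psi\hat A^\top,\qquad \hat\Sigma_z=I-\hat B\hat\Sigma_\psi\hat B^\top .
\end{aligned}\tag{2}$$

Here $(\hat\Lambda,\hat P)$ are the $n$ leading eigenpairs of $\hat\Sigma_\psi$. The dimensionality $n$ is read from the largest spectral gap of $\hat\Sigma_\psi$, measured on a logarithmic scale (Methods E). The dimensionality $m$ is selected by minimizing the criterion in equation (19) of [1],

$$\mathcal L(j)=\text{const}-\frac{K_f}{2}\sum_{i\le j}\Big(\lambda_i-\frac{N_\phi}{T}d_i\Big),\qquad d_i=p_i^\top(\Sigma_s-\Sigma^{\rm Pred})p_i,\tag{3}$$

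where $(\lambda_i,p_i)$ are the ordered eigenpairs of the population matrix $\Sigma^{\rm Pred}$.

### Key analytical result

A matrix is called *bounded* if its operator norm $\|\cdot\|$ is $O(1)$ uniformly in the dimensionalities. For nonlinear systems we use the following assumptions.

**(H1) Random bases.** Up to centering, $\psi(x)=C\rho(Rx+r)$. The entries of $R\in\mathbb R^{m\times n}$ and $r\in\mathbb R^m$ are independent $\mathcal N(0,1/n)$. The function $\rho$ is odd, measurable, and of polynomial growth, and $a=\mathrm E[\xi\rho(\xi)]\ne0$ for $\xi\sim\mathcal N(0,1)$.

**(H2) Weak dependence.** For independent steady-state samples $x,x'$, the sixth moment of $x^\top x'/\sqrt n$ and each moment of $(|x|^2-n)/\sqrt n$ are $O(1)$. Either the law of $x$ does not depend on $(R,r)$, as in [2], or $\rho$ is Lipschitz and $m\ge n^5$.

**(H3) Nonsingular mixing.** $C$ is bounded, and the smallest singular value of $CR$ is at least a constant times $\sqrt{m/n}$.

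**(H4) Conditioning.** $\Sigma_\psi^{1/2}X^{-1}\Sigma_\psi^{1/2}$ is bounded for $X=\Gamma_1,\Gamma_2,\Sigma_1$.

**(H5) Scale.** Either $\Psi$ or $\sqrt{m/n}\,B$ is bounded.

Assumptions (H1)–(H3) quantify those in Methods E of [1]. In particular, $\langle(x^\top x')^6\rangle$ is the sum of all squared sixth-order correlations, and independent elements with bounded moments satisfy the moment conditions. Assumption (H3) is weaker than the bounded condition number under which [2] obtains its rate.

Assumptions (H4) and (H5) are not listed in [1], whose equations (22)–(26) instead absorb transition matrices and inverses into the $O(\cdot)$ symbols. They are our explicit version of that convention. We display one further absorbed factor, $\kappa=\|\Sigma_\psi^{-1}\|^{1/2}$. Set

$$\sigma_x=\sqrt{n/m}+1/\sqrt n,\qquad \sigma_\psi=1/\sqrt m .$$

The *element-wise error* of a matrix or random vector is the root mean square of the errors in its entries.

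**Theorem.**

**(a)** *The leading eigenvectors of $\hat\Sigma^{\rm Pred}$ globally minimize the PredPCA loss. If a spectral gap separates them from the rest, the learning rule converges to their span from almost every orthonormal initial condition.*

**(b)** *Up to a rotation of coordinates, $\hat A=A+O_p(T^{-1/2})$ and $\hat\psi_{t+k|t}=\Pi_t\psi_{t+k}+O_p(T^{-1/2})$. Criterion (3) selects $m$ whenever $T>N_\phi\operatorname{tr}[\Sigma_s-\Sigma^{\rm Pred}]/\lambda_m$. Its empirical version, with the penalty multiplied by $\log T$, selects $m$ with probability tending to one.*

**(c)** *Assume (H1)–(H5), fix $\eta>0$, and let $\sigma_x$ be below a sufficiently small constant. With probability at least $1-\eta$ over $(R,r)$, the following holds. The spectral gap selects $n$ with probability tending to one as $T\to\infty$. Up to rotations of coordinates, each estimator below is within $O_p(T^{-1/2})$ of a limit with the stated error, for one orthogonal matrix $\Omega$.*

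| Estimator | Target | Element-wise error | Order in [1] |
|---|---|---|---|
| $\hat x_{t+k\mid t}$ | $\Omega\,\Pi_tx_{t+k}$ | $O(\sigma_x)$ | $\sigma_x$ |
| $\hat B$ | $\Omega B$ | $O(\kappa\sigma_x/\sqrt m)$ | $\sigma_x$ |
| $\hat\Sigma_z$ | $\Omega\Sigma_z\Omega^\top$ | $O(\sigma_x/\sqrt n)$ | $\sigma_x$ |
| $\hat\Psi$ | $\Psi$ | $O(\kappa\sigma_\psi)$ | $\sigma_\psi$ |
| $\hat\Sigma_\psi,\ \hat\Sigma_\omega$ | $\Sigma_\psi,\ \Sigma_\omega$ | $O(\sigma_\psi+1/n)$ | $\sigma_\psi$ |

**(d)** *If $\psi$ is linear, then $n=m$ and all errors in the table are zero, without (H1)–(H5).*

The symbol $O_p$ refers to $T\to\infty$ for a fixed system. All other constants depend only on $\eta$, $\rho$, and the constants in the assumptions.

## DISCUSSION

Two observations shorten the proof. First, an odd function with its linear part removed has no Hermite component below degree three. Distinct residuals therefore have mean squared correlation $O(n^{-3})$. Second, whitening makes the linear part of the encoder a square matrix with nearly orthonormal rows. Such a matrix is nearly orthogonal, so we never have to locate the eigenvectors.

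We note four points about scope.

1. The last row of the table is $O(\sigma_\psi)$ when $m=O(n^2)$. For all sizes, the limiting error of $\hat\Sigma_\psi$ equals $\operatorname{sym}[\bar\Psi^{-1}(\Psi-\bar\Psi)\Sigma_\psi]$, where $\bar\Psi$ is the limit of $\hat\Psi$. It is thus $O(\sigma_\psi)$ if system matrices count as constants. We do not prove a uniform absolute bound of that order for $m\gg n^2$.
2. Assumption (H4) cannot simply be deleted (Methods G).
3. Assumption (H5) is a real restriction, because it makes the drift $B\psi(x)$ linear up to $O(\sigma_x)$. When $\Sigma_\omega$ is bounded, a small change of estimator removes (H5) and the extra $1/n$ term (Methods G).
4. We prove the error orders in Table 2 of [1], not the leading constant of $\sigma_x$ quoted from [2]. We use (3) only as a selection criterion. Its interpretation as an expected test error is a separate claim of [1].

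## METHODS

Methods A and B prove (a) and (b). Methods C and D prove linearization, and Methods E and F deduce (c) and (d). Methods G treats the second alternative in (H2) and the roles of (H4) and (H5).

### A. PredPCA reaches the global optimum

This argument is classical [3,4]. The loss is $\frac12\sum_k\langle|s_{t+k}-W^\top V_k\phi_t|^2\rangle_q$. Since $V_k$ can absorb a change of basis, we may take $WW^\top=I$. By Pythagoras' theorem, the best $V_k$ satisfies $V_k\phi_t=W\hat s_{t+k|t}$. The loss then equals a constant minus $\frac{K_f}2\operatorname{tr}[WSW^\top]$, where $S=\hat\Sigma^{\rm Pred}$. The leading eigenvectors maximize this trace.

The learning rule is $\dot W=WS-(WSW^\top)W$, and it preserves $WW^\top=I$. The matrix $Y=W(\tau)e^{-\tau S}$ satisfies $\dot Y=-(WSW^\top)Y$, so its row space is constant. Hence $W(\tau)$ has the row space of $W(0)e^{\tau S}$. Given the gap, this converges to the leading eigenspace whenever $W(0)$ is injective on that eigenspace, which holds for almost every $W(0)$.

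### B. Prediction removes observation noise

For $k\ge1$ we have $\Pi_ts_{t+k}=A\Pi_t\psi_{t+k}$. Moreover, $\Sigma_1$ is invertible, because $\langle\psi_{t+1}s_t^\top\rangle=\Gamma_1A^\top$ has full row rank. Thus $\Sigma^{\rm Pred}$ has exactly the column space of $A$.

Since $\Sigma_s\succeq\Sigma^{\rm Pred}$, we have $d_i\le\operatorname{tr}[\Sigma_s-\Sigma^{\rm Pred}]$. The summands of (3) with $i\le m$ are therefore positive above the stated threshold. Those with $i>m$ are negative, since $\lambda_i=0<d_i$. So (3) selects $m$.

For the empirical version, the regression coefficients perpendicular to the columns of $A$ are $O_p(T^{-1/2})$. The min–max principle gives $\hat\lambda_i=O_p(1/T)$ for $i>m$, while $\hat d_i$ stays away from zero. A penalty of order $(\log T)/T$, as in [13], eventually exceeds these eigenvalues and falls below the first $m$.

It remains to control sampling errors. Suppose that a symmetric matrix $S$ has leading eigenvectors $P$, followed by a gap. The corresponding spectral projector $Q'$ of a nearby symmetric $S'$ is smooth in $S'$ [14]. So is the orthonormal basis $P'=Q'P(P^\top Q'P)^{-1/2}$ of its range. Using $P'$ in place of the eigenvectors of $S'$, and $(P'^\top S'P')^{-1/2}P'^\top$ for whitening, only rotates the coordinates.

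With these choices, every estimator is a smooth function of finitely many empirical moments. It therefore differs from its population value by $O_p(T^{-1/2})$. The first decomposition has the gap $\lambda_m>0$, which proves (b). Methods E supplies the gap and positivity for the second.

From now on, a bar denotes a population value. As $\omega_t$ is white,

$$\bar\Psi=\Gamma_2\Gamma_1^{-1},\qquad \bar\Sigma_\psi=\operatorname{sym}(\Gamma_1\Gamma_2^{-1}\Gamma_1).\tag{4}$$

### C. Nonlinear residuals are nearly uncorrelated

Write $\sigma=\sigma_x$, $h(y)=\rho(y)-ay$, and $M=\langle h(Rx+r)h(Rx+r)^\top\rangle$. Let $\mathrm E$ denote the average over $(R,r)$.

**Lemma 1.** *With probability at least $1-\eta$, there is a number $0\le\mu=O(1)$ such that*

$$\|M-\mu I\|_F=O(\sigma m/n),\qquad \operatorname{tr}M=O(m),\qquad \|(R,r)\|=O(\sqrt{m/n}).$$

*Proof.* The last bound is standard: an $m\times l$ matrix of independent unit Gaussians has norm above $\sqrt m+\sqrt l+t$ with probability at most $e^{-t^2/2}$ [15]. For the others, suppose that the law of $x$ does not depend on $(R,r)$. The second alternative in (H2) is treated in Methods G.

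Fix $x,x'$. The first entries of $Rx+r$ and $Rx'+r$ equal $v\xi$ and $v'\xi'$, where $\xi,\xi'$ are unit Gaussians with correlation $c$, and

$$v^2=\frac{|x|^2+1}{n},\qquad v'^2=\frac{|x'|^2+1}{n},\qquad c=\frac{x^\top x'+1}{nvv'}.$$

Define

$$K(x,x')=\mathrm E[h(v\xi)h(v'\xi')],\qquad K_2(x,x')=\mathrm{Cov}[h(v\xi)^2,h(v'\xi')^2].$$

The rows of $(R,r)$ are independent. Exchanging the averages over weights and states gives

$$\mathrm E[M_{ij}^2]=\langle K^2\rangle\quad(i\ne j),\qquad \mathrm{Var}[M_{ii}]=\langle K_2\rangle.\tag{5}$$

Mehler's identity states that $\mathrm E[f(\xi)g(\xi')]=\sum_{j\ge0}f_jg_jc^j$, where $f_j,g_j$ are the orthonormal Hermite coefficients of square-integrable $f,g$ (see [8]). The function $h(v\,\cdot)$ is odd. Its first coefficient is

$$b(v)=\frac{1}{\sqrt{2\pi}\,v^2}\int y\,h(y)\,e^{-y^2/2v^2}\,dy,$$

which is smooth for $v>0$ and vanishes at $v=1$ by the choice of $a$. The function $h(v\,\cdot)^2$ is even. Bounding the tails of the two series by Cauchy–Schwarz, we obtain, for $v,v'\in[1/2,2]$,

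$$|K|=O\big(|v-1|\,|v'-1|\,|c|+|c|^3\big),\qquad |K_2|=O(c^2).$$

On this set, (H2) shows that $v-1$, $v'-1$, and $c$ have sixth moments $O(n^{-3})$. Hölder's inequality gives

$$\langle K^2\rangle=O(n^{-3}),\qquad \langle|K_2|\rangle=O(n^{-1}).\tag{6}$$

The complement of the set does not affect (6). By (H2), its probability decays faster than any power of $n$. On it, $K$ and $K_2$ are bounded by polynomials in $v,v'$, whose moments are bounded, so Cauchy–Schwarz applies.

Take $\mu=\mathrm E[M_{11}]=O(1)$. Equations (5) and (6) give

$$\mathrm E\|M-\mu I\|_F^2=O(m/n+m^2/n^3)=O(\sigma^2m^2/n^2),\qquad \mathrm E\operatorname{tr}M=m\mu .$$

Markov's inequality completes the proof. ∎

### D. Whitening linearizes the bases

We now work on the event of Lemma 1. Multiply $s$ and $\psi$ by $\sqrt{n/m}$, and divide $B$ by the same factor. This leaves (H4), $\Psi$, and the state estimator unchanged. In these units,

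$$\psi_t=Hx_t+e_t,\qquad H=a\sqrt{n/m}\,CR,$$

where $e_t$ is the centered version of $\sqrt{n/m}\,Ch(Rx_t+r)$. By (H3) and Lemma 1, both $H$ and its left inverse $H^+$ are bounded.

Call a matrix $X$ *small* if

$$\|X\|=O(\sqrt\sigma)\quad\text{and}\quad\|X\|_F=O(\sqrt n\,\sigma).$$

Write $X\approx Y$ if $X-Y$ is small. Smallness is preserved by addition, transposition, and multiplication by bounded matrices.

Let $J=\Sigma_e^{1/2}$. For every centered vector $y$ with bounded covariance,

$$\langle e_ty^\top\rangle=JX\quad\text{with $X$ bounded}.\tag{7}$$

Indeed, take $X=\langle J^+e_t\,y^\top\rangle$ and use $\mathrm{Cov}[J^+e_t]\preceq I$.

**Lemma 2.** *We have $\|J\|_F=O(\sqrt n)$. If $X$ is bounded and $m\times n$, then $JX$ is small. If $X$ is bounded and $m\times m$, then $JXJ$ is small.*

*Proof.* We have $\Sigma_e\preceq(n/m)CMC^\top$, so the trace bound in Lemma 1 gives the first claim. The Frobenius bound gives $\Sigma_e\preceq\delta I+N$, with $\delta=O(n/m)$ and $\|N\|_F=O(\sigma)$. Hence $\|J\|^2=O(\sigma)$, which settles the operator norms. In the two respective cases,

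$$\|JX\|_F^2\le\delta\|X\|_F^2+\|N\|_F\|XX^\top\|_F=O(n^2/m+\sqrt n\,\sigma)=O(n\sigma^2),$$

$$\|JXJ\|_F^2=\operatorname{tr}[\Sigma_eX\Sigma_eX^\top]\le\|X\|^2\|\Sigma_e\|_F^2\le\|X\|^2(\delta\sqrt m+\|N\|_F)^2=O(n\sigma^2).\qquad∎$$

Put $L=\Sigma_\psi^{1/2}$, $u_t=L^{-1}\psi_t$, and $U=\langle x_tu_t^\top\rangle$, so that $\|U\|\le1$. By (7),

$$L=\langle\psi_tu_t^\top\rangle=HU+JX_0\quad\text{with $X_0$ bounded}.\tag{8}$$

Lemma 2 gives $H^+L\approx U$. Since $x_t=H^+Lu_t-H^+e_t$, every centered $y$ with bounded covariance satisfies

$$\langle x_ty^\top\rangle\approx U\langle u_ty^\top\rangle,\qquad\text{and in particular}\quad UU^\top\approx I.\tag{9}$$

Expanding $LXL^\top$ by (8) and applying Lemma 2 to the three terms containing $J$ gives

$$LXL\approx H(UXU^\top)H^\top\quad\text{for every bounded }X.\tag{10}$$

Taking $X=I$ shows that $\Sigma_\psi\approx HH^\top$.

**Lemma 3.** *Let $S\approx HH^\top$ be symmetric. Its $n$ leading eigenvalues lie between positive constants $c_1$ and $c_2$, and the others are $O(\sqrt\sigma)$. Let $D=\Lambda^{-1/2}P^\top$ be formed from the leading eigenpairs. There is an orthogonal $\Omega$ such that $\varepsilon_t=D\psi_t-\Omega x_t$ satisfies $\langle|\varepsilon_t|^2\rangle=O(n\sigma^2)$. Moreover, $\langle\varepsilon_ty^\top\rangle$ is small for every centered $y$ with bounded covariance.*

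*Proof.* Weyl's inequality gives the eigenvalue bounds, so $D$ is bounded. From $DSD^\top=I$ we obtain $(DH)(DH)^\top\approx I$. The matrix $DH$ is square. Replace each of its singular values $d$ by $1$, and call the result $\Omega$. Since $|d-1|\le|d^2-1|$, we have $DH\approx\Omega$. Finally,

$$\varepsilon_t=(DH-\Omega)x_t+De_t,$$

and $DJ$ is small by Lemma 2. Together with (7), this gives both claims. ∎

The case $S=\Sigma_\psi$ is asymptotic linearization, with element-wise error $O(\sigma_x)$.

### E. PredPCA identifies the hidden states and their dimensionality

We show that Lemma 3 also applies to $\bar\Sigma_\psi$. Define

$$G_k=\langle u_{t+k}u_t^\top\rangle,\qquad G=G_1G_2^{-1}G_1,\qquad Z=BL .$$

By (4), $\bar\Sigma_\psi=\operatorname{sym}(LGL)$. We have $\|G_k\|\le1$, and (H4) makes $G_1^{-1}$, $G_2^{-1}$, and $G$ bounded. The dynamics (1) and equation (9) give

$$Z=\langle x_{t+1}u_t^\top\rangle\approx UG_1,\qquad ZG_1=\langle x_{t+2}u_t^\top\rangle\approx UG_2.\tag{11}$$

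Multiplying the second relation on the right by $G_2^{-1}G_1$ yields

$$ZG\approx Z.\tag{12}$$

Next, (H5) provides a bounded $n\times m$ matrix $V$ with $Z\approx VL$. If $B$ is bounded in the present units, take $V=B$. If $\Psi$ is bounded, take $V=H^+\Psi$, since $Z\approx H^+LG_1=H^+\Psi L$. By (8) and Lemma 2, $Z\approx FU$ with $F=VH$.

The square matrix $F$ has a bounded inverse. Indeed, for every unit row vector $w$, equations (9) and (11) give

$$|wF|\ge|wFU|\ge|wUG_1|-O(\sqrt\sigma)\ge\|G_1^{-1}\|^{-1}-O(\sqrt\sigma).$$

We may therefore cancel $F$ in (12) to obtain $UG\approx U$. Equations (9) and (10) now give

$$\bar\Sigma_\psi\approx HH^\top\approx\Sigma_\psi.\tag{13}$$

Apply Lemma 3 to $S=\bar\Sigma_\psi$. Then

$$\bar x_{t+k|t}=D\,\Pi_t\psi_{t+k}=\Omega\,\Pi_tx_{t+k}+\Pi_t\varepsilon_{t+k}.\tag{14}$$

Projection does not increase a mean square, so the element-wise error is $O(\sigma)$.

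To select $n$, fix $0<\theta<(c_1/c_2)^2$. Raise all eigenvalues below $\theta$ times the largest to that level, and choose the largest ratio of consecutive eigenvalues. For small $\sigma$, Lemma 3 shows that this ratio is at most $c_2/c_1$ before position $n$ and equals $1$ after it. At position $n$ it is at least $c_1/(\theta c_2)>c_2/c_1$. The strict inequality persists for $\hat\Sigma_\psi$ with probability tending to one.

No scale for the gap is specified in [1]. Plain differences also work if $HH^\top$ has nearly equal nonzero eigenvalues. However, (H3) allows a spectrum proportional to $(4,1,\dots,1,0,\dots,0)$, for which they fail.

### F. PredPCA identifies the system parameters

*Basis and observation noise covariances.* In the original units, (13) gives $\|\bar\Sigma_\psi-\Sigma_\psi\|_F=O(m\sigma/\sqrt n)$. The element-wise error is thus $O(\sigma/\sqrt n)=O(\sigma_\psi+1/n)$. The matrix $\bar\Sigma_\omega-\Sigma_\omega=-A(\bar\Sigma_\psi-\Sigma_\psi)A^\top$ has the same Frobenius norm and at least as many entries.

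*Basis transition.* By (7) and the equalities in (11),

$$LG_1=HZ+JX_1,\qquad LG_2=HZG_1+JX_2,$$

with $X_1,X_2$ bounded. The linear parts cancel in

$$(\bar\Psi-\Psi)L=LG_2G_1^{-1}-LG_1=J(X_2G_1^{-1}-X_1).$$

Since $\|J\|_F=O(\sqrt n)$ and $\|L^{-1}\|=\kappa\sqrt{m/n}$, we get $\|\bar\Psi-\Psi\|_F=O(\kappa\sqrt m)$. This is an element-wise error of $O(\kappa\sigma_\psi)$.

*State transition.* The dynamics give $\Pi_tx_{t+2}=B\,\Pi_t\psi_{t+1}$. The vector $y=L\Sigma_1^{-1}\Pi_t\psi_{t+1}$ has covariance $L\Sigma_1^{-1}L$, which is bounded by (H4). Inserting (14) into (2) and using Lemma 3, we find

$$(\bar B-\Omega B)L=\langle\varepsilon_{t+2}\,y^\top\rangle\approx0.\tag{15}$$

The left side does not depend on the units. In the original units, $\|\bar B-\Omega B\|_F=O(\kappa\sqrt n\,\sigma)$, so the element-wise error is $O(\kappa\sigma/\sqrt m)$.

*Process noise covariance.* Stationarity gives $ZZ^\top=I-\Sigma_z$. By (15) and (12),

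$$\bar B\bar\Sigma_\psi\bar B^\top\approx\Omega\operatorname{sym}(ZGZ^\top)\,\Omega^\top\approx\Omega ZZ^\top\Omega^\top .$$

Hence $\bar\Sigma_z\approx\Omega\Sigma_z\Omega^\top$, with element-wise error $O(\sigma/\sqrt n)$. This proves (c).

*Linear systems.* If $\psi=Hx$, invertibility of $\Gamma_1$ forces $m=n$. Then $\Gamma_k=(HB)^k\Sigma_\psi$, so (4) gives $\bar\Psi=\Psi$ and $\bar\Sigma_\psi=\Sigma_\psi=HH^\top$. Thus $DH$ is exactly orthogonal and $\varepsilon_t=0$. Equations (14), (15), and (2) show that the remaining errors vanish, which proves (d). ∎

### G. Roles of the assumptions

**The state law may depend on the weights.** Feedback through (1) can create such dependence, which the setting of [2] excludes. We prove Lemma 1 in this case, for Lipschitz $\rho$ and $m\ge n^5$, by a net argument in the manner of [16].

Let $K_m(x,x')=m^{-1}h(Rx+r)^\top h(Rx'+r)$, so that $\|M\|_F^2=m^2\langle K_m^2\rangle$. For fixed $|x|,|x'|\le2\sqrt n$, this is an average of $m$ independent variables with mean $K$ and subexponential norm $O(1)$. Bernstein's inequality [15] bounds the probability of a deviation $t\le1$ by $2e^{-c_0mt^2}$, for a constant $c_0>0$. At $t=n^{-3/2}$, this is at most $2e^{-c_0n^2}$.

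The ball has a $1/n$-net with $e^{O(n\log n)}$ points. Given $\|(R,r)\|=O(\sqrt{m/n})$, both kernels are $O(n^{-1/2})$-Lipschitz in each argument on the ball. A union bound therefore gives $|K_m-K|=O(n^{-3/2})$ throughout it, with probability tending to one.

Everywhere we have $|K_m|=O(vv')$. This makes the outside of the ball negligible, as in Methods C, and gives $\operatorname{tr}M=O(m)$. By (6), $\|M\|_F=O(mn^{-3/2})$ simultaneously for all laws obeying the moment bounds. This is Lemma 1 with $\mu=0$.

**Assumption (H5) can be avoided.** Suppose that $\Sigma_\omega$ is bounded in the original units. Use $\hat A^\top\langle s_ts_t^\top\rangle_q\hat A$ in place of $\hat\Sigma_\psi$ everywhere except in the formula for $\hat\Sigma_z$. Its limit differs from $\Sigma_\psi$ by $A^\top\Sigma_\omega A$, which has element-wise size $O(\sigma_\psi)$ and is small after rescaling. Lemma 3 then applies directly. Since (H5) was used only to prove (13), all of (c) follows from (H1)–(H4), with $O(\sigma_\psi)$ in the last row.

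**Assumption (H4) cannot be deleted.** Let $x$ be uniform on $\{\pm1\}^n$ with $n$ large. Take $m=n^2$, $\rho=\sin$, $A=C=I$, and unit Gaussian observation noise.

The functions $\sin(w^\top x+b)$ are analytic in $(w,b)$ and include every product of coordinates, so they span all functions on the cube. A random one almost surely avoids any given proper subspace. Hence the constant function and the entries of $x$ and $\psi$ are almost surely linearly independent.

Choose a vector $\chi$ of $m$ further linearly independent functions, orthogonal to all of these. Define a linear operator $\mathcal T$ by

$$\mathcal Tx=(\psi_1,\dots,\psi_n)^\top,\qquad \mathcal T\psi=\psi+\chi,\qquad \mathcal T\chi=\psi,$$

and let it vanish on the orthogonal complement of the entries of $x,\psi,\chi$. For sufficiently small $\epsilon>0$, the map $f\mapsto\langle f\rangle+\epsilon\mathcal Tf$ is a Markov operator preserving the uniform law.

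This chain satisfies (1) with $B=\epsilon(I,0)$. Its process noise is white and has zero conditional mean, although it is not independent of the state. We have $\Gamma_1=\epsilon\Sigma_\psi$ and $\Gamma_2=2\epsilon^2\Sigma_\psi$. With high probability, all assumptions other than (H4) hold, yet (4) gives $\bar\Sigma_\psi=\Sigma_\psi/2$. The estimated covariance is wrong by a factor of two, however large the system is.
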